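# The Cost of Depth in Exploratory Hierarchical Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical factor models describe a construct by a tree of nested orthogonal factors. Qiao, Chen and Ying showed that, under rank conditions, this tree is identifiable and can be learned consistently. Their theory leaves open how many observations are needed. For Gaussian data, we determine the exact exponential rate at which the worst-case sample size grows with the number of layers $T$. Suppose that the loadings are bounded by $\tau$, and that each parent's loadings lie at root-mean-square distance at least $\varepsilon<\tau$ from the span of the loadings of any child and its descendants. This distance is zero for Schmid–Leiman solutions.

We prove three results. First, for fixed $\varepsilon/\tau$ and large $T$, we construct two models with $O(T)$ variables and different trees. Both satisfy all the rank conditions with inverse-polynomial margins, yet distinguishing them takes at least a constant multiple of $(1+\tau/\varepsilon)^{2T}$ observations. Second, a minimum-distance estimator attains this sample size, up to a factor polynomial in the number of variables and the inverse margins. The exact rate per layer is therefore $(1+\tau/\varepsilon)^2$, which always exceeds four. Third, on a related model, the divide-and-conquer method of Qiao, Chen and Ying, with exact optimisation and no box constraints, errs with probability at least $N^{-\xi}/4$ for all large sample sizes $N$, where $\xi$ is exponentially small in $T$.

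## 1 Introduction

In psychological measurement, a broad trait is often divided into narrower traits, which are divided in turn. Hierarchical factor models (Schmid and Leiman, 1957; Yung et al., 1999) express this through orthogonal factors whose sets of variables form a tree. The bi-factor model (Holzinger and Swineford, 1937) is the case of two layers. When the tree is unknown, it has to be estimated along with the loadings.

Qiao et al. (2025b) put this exploratory problem on a rigorous footing, extending earlier work on two layers (Fang et al., 2021; Qiao et al., 2025a). They gave rank conditions under which the covariance matrix determines the tree. They also proved that a divide-and-conquer method recovers the tree with probability tending to one and estimates the loadings at the root-$N$ rate. These results concern one fixed model, and the authors point to models of growing size as a direction for further work. It is natural to hope for a sample size polynomial in the size of the model and in the inverse margins with which the rank conditions hold.

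We show that no method has such a guarantee, and we find the bound that holds in its place. The key quantity is $\rho=1+\tau/\varepsilon$, where $\tau$ bounds the loadings and $\varepsilon$ measures their distance from Schmid–Leiman proportionality. For Gaussian models with $T$ layers, fixed $\varepsilon/\tau$, and polynomial size and inverse margins, the minimax sample size is $\rho^{2T}$ up to polynomial factors. The lower bound requires $T$ to exceed a constant, the number of variables to exceed a constant multiple of $T$, and the margin required of the class to be a sufficiently small inverse polynomial. The same factor governs estimation of the loadings, even when the tree is known.

We also show that the divide-and-conquer method can be far from this optimum. On one of our models, the method with exact optimisation and no box constraints has, for large $N$, an error exponent proportional to $\rho^{-2T}\log N$ at best. An exponent proportional to $\rho^{-2T}N$ is attainable. Both statements ignore polynomial factors.

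Among related work, Cui and Xu (2026) obtain non-asymptotic error bounds for block-structured factor models with a known structure and a fixed number of factors. Parshakova et al. (2024) give fast algorithms for fitting a given hierarchy. We are not aware of an earlier minimax bound in terms of the depth of a hierarchical factor model. Ill-conditioning of identifiable models has been studied in causal inference (Schulman and Srivastava, 2016; Sankararaman et al., 2019). The growth mechanism we use is the classical one for inverses of triangular matrices (Kahan, 1966; Higham, 2002, Chapter 8). What is new is to embed it in a well-conditioned loading matrix so that it hides the tree, and to prove that no other mechanism has a larger exponential rate.

Section 2 defines the model class, outlines the construction and states the minimax bounds. Section 3 treats the divide-and-conquer method, and Section 4 discusses the scope of the results. The Appendix contains all proofs.

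## 2 Sample Complexity of Exploratory Hierarchical Factor Analysis

### 2.1 Constraints and Conditions

We observe $N$ independent vectors $X_1,\ldots,X_N$ from $\mathcal N(0,\Sigma)$, where $\Sigma=\Lambda\Lambda^\top+\Psi$, $\Lambda=(\lambda_{qk})$ is $J\times K$, and $\Psi=\mathrm{diag}(\psi_1,\ldots,\psi_J)$. Write $S=N^{-1}\sum_iX_iX_i^\top$ and $v_k=\{q:\lambda_{qk}\ne0\}$. The collection $\{v_1,\ldots,v_K\}$ is the *structure* of the model. Following Qiao et al. (2025b), we impose four constraints.

- **C1.** $v_1=\{1,\ldots,J\}$.
- **C2.** The sets of two different factors are disjoint or strictly nested, so the factors form a rooted tree.
- **C3.** A factor has either no children or at least two, whose sets partition its own.
- **C4.** $|v_k|\ge3$ for all $k$, and $|v_k|\ge7$ if factor $k$ has children.

The root forms layer 1, its children form layer 2, and so on. A factor without children is a *leaf*. Let $F_k$ consist of $k$ and its descendants.

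We write $A_{[E,F]}$ for the submatrix with rows $E$ and columns $F$, $\|A\|$ for the spectral norm, $\sigma_r(A)$ for the $r$th largest singular value, and $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$. The $k$th column of $\Lambda$ is $\boldsymbol\lambda_k$, and $e_k$ is the $k$th coordinate vector. The covariance due to factor $k$ and its descendants is
$$M_k=\Lambda_{[v_k,F_k]}\Lambda_{[v_k,F_k]}^\top .$$
Loading matrices with matched columns are compared by $\mathrm{dist}(\Lambda,\Lambda')=\min_Q\|\Lambda-\Lambda'Q\|_F$, where $Q$ ranges over diagonal sign matrices.

We rescale the data so that the bound on the loadings is $\tau=1$. Fix $0<\kappa_1\le\kappa_2$ and $\varepsilon_0\in(0,1)$, let $0<\gamma\le\varepsilon\le\varepsilon_0$, and put
$$\rho=1+1/\varepsilon .$$
All constants depend only on $\varepsilon_0,\kappa_1,\kappa_2$. The constant $C$ may change from line to line.

**Condition 1.** $\gamma\le|\lambda_{qk}|\le1$ for $q\in v_k$, and $\kappa_1\le\psi_q\le\kappa_2$ for all $q$.

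**Condition 2.** For each factor $i$ and each child $j$ of $i$, the following matrices have $\sigma_{\min}\ge\gamma$:

- (a) every matrix formed by two rows of $\Lambda_{[v_j,\{i,j\}]}$;
- (b) $\Lambda_{[v_j\setminus\{q\},\{i\}\cup F_j]}$, for every $q\in v_j$;
- (c) $\Lambda_{[E,\{i,j,s,s'\}]}$, whenever $s\neq s'$ are children of $j$ and $E$ consists of two variables from $v_s$ and two from $v_{s'}$;
- (d) $\Lambda_{[E_1,F_i]}$ and $\Lambda_{[E_2,F_i]}$, for every $q\in v_i$ and some disjoint $E_1,E_2\subset v_i\setminus\{q\}$ of size $|F_i|$;
- (e) $\Lambda_{[E_1,\{i\}\cup F_j]}$ and $\Lambda_{[E_2,F_j]}$, for some disjoint $E_1,E_2\subset v_j$ of sizes $|F_j|+1$ and $|F_j|$.

**Condition 3.** For each factor $i$ and each child $j$ of $i$,
$$\min_{b}\ |v_j|^{-1/2}\,\big\|\Lambda_{[v_j,\{i\}]}-\Lambda_{[v_j,F_j]}\,b\big\|\ \ge\ \varepsilon .$$

Let $\mathcal M=\mathcal M(J,T,\varepsilon,\gamma)$ be the class of models with $J$ variables and between 2 and $T$ layers that satisfy C1–C4 and Conditions 1–3.

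**Remark 1.** Condition 2 attaches a margin to every rank assumption in the consistency theorem of Qiao et al. (2025b). In the numbering of their revised version, (a)–(c) correspond to Condition 3, (d) to Condition 5, and (e) to Condition 6. Our Condition 3 adds no qualitative assumption, since (b) makes its left side positive. That left side vanishes for a Schmid–Leiman solution, in which parent and child loadings are proportional on $v_j$.

**Remark 2.** The margin $\gamma$ cannot stay constant in deep models. Among $m$ vectors in the plane, two span lines at an angle of at most $\pi/m$. Thus (a) forces $\gamma=O(1/|v_j|)$ for every child $j$.

### 2.2 An Overview of the Construction

Let $n=T-3$. We use a chain of nested factors $1,\ldots,n+1$. For $t\le n$, factor $t$ has two children: factor $t+1$, and a leaf with a set $G_t$ of six variables. The set $v_{n+1}$ is partitioned into $U_1,U_2,U_3$, which are the sets of leaves $u_1,u_2,u_3$. There are three ways to complete the tree.

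| Structure | Additional factor | Children of factor $n+1$ |
|---|---|---|
| I | $z$, with $v_z=U_1\cup U_2$ | $z,\ u_3$ |
| II | $z$, with $v_z=U_2\cup U_3$ | $u_1,\ z$ |
| III | none | $u_1,\ u_2,\ u_3$ |

For most $t$, the variables in $G_t$ have loadings near $(-1,\ldots,-1,\varepsilon)$ on factors $1,\ldots,t$. A combination $\sum_tw_t\boldsymbol\lambda_t$ then vanishes on $G_t$ when $\varepsilon w_t\approx w_1+\cdots+w_{t-1}$, so the weights grow by a factor near $\rho$ at each layer. After $w$ is normalised, the combination is exponentially small on all the sets $G_t$. We arrange for it to vanish on $U_1$ and to be of order one on $U_2\cup U_3$. It then resembles a factor on $U_2\cup U_3$, and exchanging it with $z$ turns structure I into structure II.

For an orthogonal matrix $O$, let $\Lambda\langle O\rangle$ be obtained by multiplying the rows of $\Lambda$ in $v_{n+1}$ on the right by $O$ and leaving the other rows unchanged.

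**Proposition 1.** *There are constants $T_0$ and $C_0$ with the following property. If*
$$T>T_0,\qquad J\ge C_0T,\qquad \gamma\le\gamma_0:=(\varepsilon/J)^{C_0},\tag{1}$$
*then there are loading matrices $\Lambda^{\rm I},\Lambda^{\rm II},\Lambda^{\rm III}$ with structures I, II, III, and a unit vector $w$ supported on $\{1,\ldots,n\}$, such that:*

1. *Each of the three matrices, and every matrix with the same zero pattern within Frobenius distance $J\gamma_0$ of it, defines a model in $\mathcal M$ with $\Psi=\kappa_1I$.*
2. *The vector $\Lambda^{\rm I}w$ vanishes on $G_4,\ldots,G_n$ and on $U_1$. Its entries on $G_1,G_2,G_3$ have absolute value at most $3\rho^{-(T-T_0)}$.*
3. *$\Lambda^{\rm II}=\Lambda^{\rm I}\langle H\rangle$, where $H=I-(w-e_z)(w-e_z)^\top$ is the reflection exchanging $w$ and $e_z$. The matrix $\Lambda^{\rm III}$ is $\Lambda^{\rm I}$ without column $z$.*
4. *All nonzero loadings have absolute value at least $\varepsilon/C_0$, and those on $z$ at least $1/3$.*

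The proposition remains true if $C_0$ is increased. We take $C_0$ large enough for the next theorem.

### 2.3 Theoretical Results

**Theorem 1 (Lower bound).** *Suppose that (1) holds.*

*(i) The class $\mathcal M$ contains two models with $T$ layers, $2T-1$ factors, the same $\Psi$ and different structures, with the following property. If*
$$N\le C_0^{-1}\rho^{2(T-T_0)},$$
*then every estimator of the structure errs with probability at least $1/4$ under one of them.*

*(ii) For every $N$ and every estimator $\hat\Lambda$, some model in $\mathcal M$ with structure I satisfies*
$$\mathbb P\Big(\mathrm{dist}(\hat\Lambda,\Lambda)\ge C_0^{-1}\min\big\{\gamma_0,\ \rho^{T-T_0}/\sqrt N\big\}\Big)\ge\tfrac14 .$$

**Remark 3.** The two models in (i) have no weak factors when $\varepsilon$ is fixed, and the disputed factor has loadings of size at least $1/3$. Their loading and covariance matrices have condition numbers polynomial in $J$. The bound holds even if the analyst is given both candidate models in full.

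For the upper bound, let $(\hat\Lambda,\hat\Psi)$ minimise $\|\Lambda\Lambda^\top+\Psi-S\|$ over $\mathcal M$. The minimum is attained because $\mathcal M$ is a finite union of compact sets.

**Theorem 2 (Upper bound).** *There is a constant $C$ such that the following holds for every model in $\mathcal M$ and every $\alpha\in(0,1/2)$, whether or not (1) holds. If $t\le T$ and*
$$N\ge(J/\gamma)^C\rho^{2t}\log(1/\alpha),$$
*then, with probability at least $1-\alpha$, the first $t+1$ layers of $\hat\Lambda$ are correct. If $t=T$, then, with the same probability, the whole structure is correct and*
$$\mathrm{dist}(\hat\Lambda,\Lambda)\le(J/\gamma)^C\rho^{T}\sqrt{\log(1/\alpha)/N}.$$

**Remark 4.** Applying a perturbation bound afresh at each layer would lose a factor $(J/\gamma)^{CT}$. In Theorem 2 the margin $\gamma$ is paid for once, and only $\varepsilon$ compounds with depth.

Let $N^*$ be the smallest sample size at which some estimator of the structure has error probability below $1/4$ throughout $\mathcal M$. The two theorems give the following.

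**Corollary 1.** *Under (1),*
$$C_0^{-1}\rho^{2(T-T_0)}\le N^*\le(J/\gamma)^C\rho^{2T}.$$
*In particular, fix any $\varepsilon\in(0,1)$, and let $T\to\infty$ with (1) in force and $\log(J/\gamma)=o(T)$. Then*
$$(N^*)^{1/T}\longrightarrow(1+1/\varepsilon)^2 .$$

On the original scale the limit is $(1+\tau/\varepsilon)^2$. Taking $\varepsilon$ close to $\tau$ makes each parent nearly orthogonal to its children, but the limit still exceeds four.

## 3 The Divide-and-Conquer Method

We now turn to Algorithms 1 and 2 of Qiao et al. (2025b). As in their theory, every optimisation is solved exactly. As in their computations, the box constraints on the fitted parameters are omitted. We allow a general penalty weight $a$, whereas they use $a=\log N$.

The method works down from the root. Consider a factor with estimated set $v$. Let $\tilde\Sigma_0$ be the sum of $\tilde{\boldsymbol\lambda}_i\tilde{\boldsymbol\lambda}_i^\top$ over its previously fitted ancestors, restricted to $v$. For a partition $\pi=(\pi_1,\ldots,\pi_c)$ of $v$ and positive integers $d=(d_1,\ldots,d_c)$, define
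$$\mathcal L(\pi,d)=\min\ l\big(\tilde\Sigma_0+\boldsymbol\lambda\boldsymbol\lambda^\top+\mathrm{diag}(\Gamma_1\Gamma_1^\top,\ldots,\Gamma_c\Gamma_c^\top)+\tilde\Psi;\ S_{[v,v]}\big).$$
The minimum is over vectors $\boldsymbol\lambda$, matrices $\Gamma_s$ of size $|\pi_s|\times d_s$, and nonnegative diagonal $\tilde\Psi$. The discrepancy is
$$l(A;B)=N\{\log\det A-\log\det B+\mathrm{tr}(BA^{-1})-|v|\},$$
and the information criterion is
$$\mathrm{IC}(\pi,d)=\mathcal L(\pi,d)+a\sum_s\{|\pi_s|d_s-d_s(d_s-1)/2\}.$$

Given a rank cap $\bar d$, the method takes three steps.

1. For each $c=2,\ldots,c_{\max}$, it chooses $\pi$ to minimise $\mathcal L(\pi,(\bar d,\ldots,\bar d))$. The search may be restricted to sets of size at least three.
2. Starting from $d_s=\min(|\pi_s|,\bar d)$, it replaces $d_1,\ldots,d_c$ in turn by the value, no larger than the current one, that minimises IC.
3. It selects the candidate with the smallest IC, including a candidate with no children. It passes the fitted $\boldsymbol\lambda$ down to the next layer.

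We assume that $c_{\max}\ge3$, and that $\bar d\ge\max(2,|F_j|)$ for every true child $j$ of the current factor. The latter holds when their tuning parameter $d_{\max}$ is at least $K$.

**Theorem 3.** *There is a constant $C_1$ such that the following holds under (1). Let the data come from the model $(\Lambda^{\rm III},\kappa_1I)\in\mathcal M$, and suppose that*
$$J^{C_1T}\rho^{2(T-T_0)}\le a\le J^{-C_1}N .$$
*Then the method above returns a wrong structure with probability at least*
$$\tfrac14e^{-\xi a},\qquad\text{where}\quad \xi=J^{C_1}\rho^{-2(T-T_0)} .$$

Since $N\ge(\log N)^2$, the choice $a=\log N$ gives the following.

**Corollary 2.** *In the setting of Theorem 3, let $a=\log N$ and $N_0=\lceil\exp(J^{C_1T}\rho^{2(T-T_0)})\rceil$. For every $N\ge N_0$, the error probability is at least $N^{-\xi}/4$. At $N=N_0$, it is at least $\alpha_0=\frac14\exp(-2J^{C_1(T+1)})$, which does not depend on $\varepsilon$.*

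**Remark 5.** Fix $J$, $T$ and an error level $\alpha<\alpha_0$, take $\gamma=\gamma_0$, and let $\varepsilon\to0$. The minimum-distance estimator has error at most $\alpha$ at every sample size beyond $O(\varepsilon^{-2T-C})$. The divide-and-conquer method still exceeds that level at a sample size larger than $\exp(\varepsilon^{-2(T-T_0)})$. The level $\alpha_0$ is very small, and we do not prove this separation at conventional error levels.

**Remark 6.** Qiao et al. (2025b) anticipate that large models may need a heavier penalty. Theorem 3 shows that the increase must be exponential in the depth if the error is to decay like $1/N$. Among penalties with $a\to\infty$ and $a/N\to0$, an error probability of at most $1/(4N)$ for large $N$ requires $a\ge\xi^{-1}\log N$.

## 4 Discussions

The consistency theorem of Qiao et al. (2025b) cannot be upgraded to a polynomial finite-sample guarantee under quantitative versions of its own assumptions. A uniform guarantee must contain the factor $(1+\tau/\varepsilon)^{2T}$, and no further exponential factor is needed. A polynomial guarantee for arbitrarily deep trees therefore needs an additional assumption that excludes the cancellation among a factor's ancestors used in Section 2.2.

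These are worst-case statements. The examples use a chain-like tree and loadings of both signs. The constant $T_0$ has not been optimised, so the lower bounds give no numerical conclusion for models with three or four layers. Balanced trees, positive loadings and random loadings may admit better rates. We also make no claim that the estimator of Theorem 2 can be computed efficiently.

# Appendix

Sections A–D prove Proposition 1 and Theorems 1–3, in that order. We write $g=T-T_0$. Since $J\ge7$, constant factors can be absorbed into powers of $J$.

## A Proof of Proposition 1

We first build matrices that satisfy everything except Conditions 2(a) and 2(c). We then perturb them.

**Step 1: the vector $w$.** Let $\theta=(1+\varepsilon_0)/2$ and $h=(1-\theta)/(3T)$. Fix an even integer $L\ge16$ with $\theta(1+2/\sqrt L)<1$ and $1/L\le(1-\theta)/2$. Then
$$\varepsilon(1+h)\le\theta(1-1/L)\le\theta\le1-h .$$
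Set $T_0=L+6$, so that $n=g+3+L$. Define
$$(\alpha_t,\beta_t)=\begin{cases}(\theta,\ \theta),&t\le3,\\ (\varepsilon(1+h),\ 1-h),&4\le t\le g+3,\\ (\theta,\ \theta/i),&t=g+3+i,\quad 1\le i\le L,\end{cases}$$
and let $r_t=(-\beta_t,\ldots,-\beta_t,\alpha_t,0,\ldots,0)\in\mathbb R^n$, with $\alpha_t$ in position $t$.

Put $\omega_1=\omega_2=\omega_3=1$ and $\omega_t=(\beta_t/\alpha_t)\Omega_{t-1}$ for $t\ge4$, where $\Omega_t=\sum_{s\le t}\omega_s$. Then $r_t^\top\omega=0$ for $t\ge4$. The last $L$ entries of $\omega$ all equal
$$\Omega_{g+3}=3\Big(1+\frac{1-h}{\varepsilon(1+h)}\Big)^g\ge3(1-2h)^g\rho^g\ge\rho^g .$$
Hence $L\Omega_{g+3}^2\le\|\omega\|^2\le(L+1)\Omega_{g+3}^2$.

Let $w=\omega/\|\omega\|$, extended by zeros when regarded as a vector in $\mathbb R^K$. Let $f\in\mathbb R^n$ equal $L^{-1/2}$ on the last $L$ coordinates and zero elsewhere. Then
$$w_1=w_2=w_3\le\rho^{-g},\qquad \max_sw_s\le L^{-1/2},\qquad\sum_{s\le g+3}w_s\le L^{-1/2},\qquad 1-(w^\top f)^2\le1/L.\tag{A.1}$$

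**Step 2: the rows.** For structure I, we give each leaf a template of rows.

- *The set $G_t$.* There are two rows. They have loadings $r_t$ on factors $1,\ldots,n$ and loading $\pm\theta$ on the leaf.
- *The set $U_1$.* There are four rows. They have loadings $-r_n$ on factors $1,\ldots,n$, loading $\theta$ on $z$, and loadings $(\pm\theta,\pm\theta)$ on $(n+1,u_1)$.
- *The set $U_3$.* There are four rows. They have loadings $-r_n+\theta w$ on factors $1,\ldots,n$, and loadings $(\pm\theta,\pm\theta)$ on $(n+1,u_3)$.
- *The set $U_2$.* With $P=I_n-ww^\top$, the rows have loadings $\theta(Px+y_1w)$ on factors $1,\ldots,n$ and $\theta(y_2,y_3,y_4)$ on $(z,n+1,u_2)$.

The sign vectors $(x,y)\in\{\pm1\}^{n+4}$ range over a product design. The first $g+3$ coordinates of $x$, together with $y$, run through the rows of $g+7$ nonconstant columns of a Sylvester–Hadamard matrix of order at most $2(g+8)$. Independently, the last $L$ coordinates of $x$ run through all sign vectors with sum zero. The template of $U_2$ thus has $p\le CT$ rows.

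Each of $G_1,\ldots,G_n,U_1,U_3$ receives three copies of its template. We call these the *small leaves*. The remaining $J-6n-24$ variables form $U_2$ and cycle through its template. For large $C_0$, the set $U_2$ contains at least three complete copies, and the complete copies cover at least $(1-1/L)J$ rows.

This defines a preliminary $\Lambda^{\rm I}$, which satisfies part 2. Define $\Lambda^{\rm II}$ and $\Lambda^{\rm III}$ by part 3. The reflection $H$ exchanges a row's component along $w$ with its loading on $z$. It therefore removes $z$ from $U_1$, gives $U_3$ the loading $\theta$ on $z$, and exchanges $y_1$ with $y_2$ on $U_2$. Thus $\Lambda^{\rm II}$ has structure II.

The vector $w$ is constant on its last $L$ coordinates, so (A.1) gives $|x^\top w|\le L^{-1/2}$. Each coordinate of $Px+y_1w$ is then within $2/\sqrt L$ of $\pm1$. The first $n-1$ coordinates of $-r_n+\theta w$ lie in $[\theta/L,\theta]$, and the last lies in $[-\theta,-3\theta/4]$. Consequently, in all three matrices, every loading allowed by the structure has absolute value in $[\varepsilon/C,\ 1-1/(CT)]$. The loadings on $z$ have absolute value $\theta>1/2$.

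**Step 3: Conditions 3, 2(b), 2(d) and 2(e).** Call the factors on which $U_2$ loads the *path factors*. Over the template, the second-moment matrix of $x$ is at least $I-ff^\top$, that of $y$ is $I$, and all cross moments vanish. By (A.1),
$$P(I-ff^\top)P\succeq(1-1/L)P .$$
The template rows of $U_2$ therefore have second-moment matrix at least $\theta^2(1-1/L)I$ on the path factors. This property survives the reflection and the deletion of column $z$. In all three matrices,
$$\sigma_{\min}(\Lambda_{[U_2,\mathrm{path}]})\ge\theta(1-1/L)\sqrt J\ge\max\{2,\ \varepsilon(1+h)\sqrt J\}.\tag{A.2}$$

Let $j$ be a child of $i$. If $U_2\subset v_j$, restricting to the rows $U_2$ and using (A.2) gives Condition 3 with $\varepsilon(1+h)$ in place of $\varepsilon$. Otherwise $j$ is a small leaf. On its template, columns $i$ and $j$ are orthogonal and have entries of size at least $\varepsilon(1+h)$, so the same conclusion holds.

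Choose three disjoint sets of variables, each containing one copy of every template, and call them *replicates*. Let $E$ be a replicate and $j$ any factor. Let $F$ be $F_j$, with or without the parent of $j$. We claim that
$$\sigma_{\min}(\Lambda_{[E\cap v_j,F]})\ge\begin{cases}1/(CJ),&U_2\subset v_j,\\ \varepsilon,&\text{otherwise.}\end{cases}\tag{A.3}$$
The second case follows from the orthogonality just noted. In the first case, suppose that $\|\Lambda_{[E\cap v_j,F]}b\|\le1$. The rows in $U_2$ show that the path coordinates of $b$ have norm at most $C$. One row from each small leaf inside $v_j$ then bounds that leaf's coordinate by $C\sqrt J$. Thus $\|b\|\le CJ$, which proves (A.3).

A matrix $A$ of full column rank with at most $J$ rows has a square submatrix $A_0$, using all its columns, with $\sigma_{\min}(A_0)\ge\sigma_{\min}(A)/J$. This is the standard maximal-volume argument (Goreinov et al., 1997). If $A_0$ maximises the absolute determinant, Cramer's rule gives $A=BA_0$ with all entries of $B$ in $[-1,1]$, so that $\|B\|\le J$.

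Deleting a variable leaves two replicates intact. Hence (A.3) gives Conditions 2(b), 2(d) and 2(e) with margin $\varepsilon/(CJ^2)$.

These conclusions are stable. Let $\zeta_0=\varepsilon J^{-C}$ with $C$ large, and perturb the nonzero loadings by at most $\zeta_0$ in Frobenius norm. All loadings remain in $[-1,1]$, those on $z$ remain at least $1/3$ in size, and the other lower bounds on loadings and singular values are at worst halved. For $A=\Lambda_{[v_j,\{i\}\cup F_j]}$, the perturbation has norm at most $(h/2)\sigma_{\min}(A)$. Every $\|Ab\|$ therefore retains at least a fraction $1-h/2$ of its value. As $(1+h)(1-h/2)\ge1$, Condition 3 persists.

**Step 4: Conditions 2(a) and 2(c).** Add independent centred Gaussian vectors to the nonzero parts of the rows of $\Lambda^{\rm I}$, with scale $\zeta=\zeta_0/(4J)$. Let $w^{(t)}$ be the unit vector proportional to $(w_1,\ldots,w_t,0,\ldots,0)$. Use the covariance matrices

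- $\zeta^2(I-w^{(t)}w^{(t)\top})$ for rows in $G_t$ with $t\ge4$;
- $\zeta^2(I-ww^\top)$ for rows in $U_1$;
- $\zeta^2I$ for all other rows.

The exact zeros in part 2 are preserved. Define $\Lambda^{\rm II}$ and $\Lambda^{\rm III}$ from the perturbed matrix by part 3. In $\Lambda^{\rm II}$, the reflection turns the covariance on $U_1$ into $\zeta^2I$ and that on $U_3$ into $\zeta^2(I-ww^\top)$, on the respective new supports. By Markov's inequality, all three perturbations have Frobenius norm at most $\zeta_0/2$ with probability at least $3/4$. On that event, the bound in part 2 follows from (A.1).

For every $s$, we have $\omega_s\ge\Omega_s/(L+1)$ and $\Omega_{s+1}\le\rho\Omega_s$. Thus $w^{(t)}_s\ge\rho^{-3}/(L+1)$ for $t-3\le s\le t$. Any set of at most three coordinates misses one of these four. It follows that any three or fewer nonzero entries of a row, in any of the three matrices, have covariance at least $\nu^2I$, where $\nu=\zeta\rho^{-3}/(L+1)$.

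Each matrix in 2(a) or 2(c) has at most four independent rows, with at most three nonzero entries in each. The joint density of these entries is therefore at most $\nu^{-12}$.

Order the columns so that no diagonal entry is a structural zero. In 2(c), the order $(i,s,j,s')$ does this. Let $D_m$ be the leading principal minors, with $D_0=1$. If the determinant has absolute value below $\eta\le1$, then $|D_m|<\eta^{1/4}|D_{m-1}|$ for some $m$. Given the other entries, this confines the $m$th diagonal entry to an interval of length $2\eta^{1/4}$. The probability that all entries lie in $[-1,1]$ and the determinant has absolute value below $\eta$ is thus at most $C\nu^{-12}\eta^{1/4}$.

There are at most $6J^4$ such matrices in total. For $\eta=(\varepsilon/J)^C$ with $C$ large, a union bound shows that, with positive probability, the perturbations are at most $\zeta_0/2$ and all these determinants have absolute value at least $\eta$. Fix such an outcome. Its matrices in 2(a) and 2(c) have $\sigma_{\min}\ge\eta/64$.

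Finally, choose $C_0$ large enough that $J\gamma_0\le\min(\zeta_0/2,\eta/128)$. All four parts of the proposition follow. ∎

## B Proof of Theorem 1

Write $P_\Lambda=\mathcal N(0,\Lambda\Lambda^\top+\kappa_1I)$.

**Lemma 1.** *Let $\Lambda$ be $\Lambda^{\rm I}$ or $\Lambda^{\rm III}$, and let $k\in F_{n+1}$. Let $O$ be an orthogonal matrix that is the identity on the orthogonal complement of $\mathrm{span}(w,e_k)$. Then*
$$\mathrm{KL}(P_{\Lambda\langle O\rangle}\,\|\,P_\Lambda)\le C\rho^{-2g}\|O-I\|^2 .$$

*Proof.* The matrices $\Lambda\langle O\rangle$ and $\Lambda O$ agree on the rows $v_{n+1}$. Every other row is orthogonal to $e_k$. It is also orthogonal to $w$, unless it is one of the 18 rows in $G_1\cup G_2\cup G_3$. By part 2 of Proposition 1,
$$\|\Lambda\langle O\rangle-\Lambda O\|_F\le13\rho^{-g}\|O-I\| .$$
Now $P_{\Lambda O}=P_\Lambda$. The divergence between the observed distributions is at most that between the joint distributions of the observations and the standard normal factors. The latter equals $\|\Lambda\langle O\rangle-\Lambda O\|_F^2/(2\kappa_1)$. ∎

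We use Le Cam's two-point bound: if $N\,\mathrm{KL}(P\|P')\le1/2$, then every test based on $N$ observations errs with probability at least $1/4$ under $P$ or $P'$ (Tsybakov, 2009, Chapter 2).

Part (i) follows from Lemma 1 with $\Lambda=\Lambda^{\rm I}$ and $O=H$.

For part (ii), let $O_{k,\varphi}$ be the plane rotation defined by
$$O_{k,\varphi}e_k=e_k\cos\varphi+w\sin\varphi,\qquad O_{k,\varphi}w=w\cos\varphi-e_k\sin\varphi .$$
Take $\Lambda=\Lambda^{\rm I}$ and $\Lambda'=\Lambda\langle O_{n+1,\varphi}\rangle$, with $\varphi=\min\{\gamma_0,\rho^g/(C\sqrt N)\}$. Only the loadings of $v_{n+1}$ on factors $1,\ldots,n+1$ change, and $\|\Lambda'-\Lambda\|_F\le J\varphi$. Hence $\Lambda'$ has structure I and defines a model in $\mathcal M$.

By (A.2), halved to allow for the perturbation, column $n+1$ changes by at least $2\sin(\varphi/2)\ge\varphi/2$. Flipping the sign of that column only increases its distance from the original. Thus $\mathrm{dist}(\Lambda,\Lambda')\ge\varphi/2$.

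For large $C$, Lemma 1 gives $N\,\mathrm{KL}\le1/2$. Every estimator therefore has error at least $\varphi/4$ with probability at least $1/4$ under one of the two models. ∎

## C Proof of Theorem 2

Say that a set $U$ *splits* a factor $j$ if both $v_j\cap U$ and $v_j\setminus U$ are nonempty. The next lemma is a short quantitative form of the rank argument used by Qiao et al. (2025b) to prove identifiability.

**Lemma 2.** *Consider a model in $\mathcal M$. Suppose that $U\subset v_k$ splits a child of $k$, and that $U$ and $v_k\setminus U$ each have at least two elements. Then*
$$\sigma_2\big((M_k)_{[U,\,v_k\setminus U]}\big)\ge\gamma^3/2 .$$

*Proof.* Let $j$ be the child, and put $X=v_j\cap U$ and $Y=v_j\setminus U$. It suffices to find a submatrix with the stated bound. The roles of $U$ and $v_k\setminus U$ are symmetric.

*Case 1: $Y=\{y\}$.* There is another variable $o\in v_k\setminus U$, and it lies outside $v_j$. With $F=\{k\}\cup F_j$,
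$$(M_k)_{[X,\{y,o\}]}=\Lambda_{[X,F]}\Lambda_{[\{y,o\},F]}^\top .$$
The first factor has $\sigma_{\min}\ge\gamma$ by 2(b). The matrix $\Lambda_{[\{y,o\},\{k,j\}]}$ has absolute determinant $|\lambda_{yj}\lambda_{ok}|\ge\gamma^2$ and norm at most 2. The second factor thus has $\sigma_2\ge\gamma^2/2$, and the bound follows. From now on, $|X|,|Y|\ge2$.

*Case 2: there are two variables in $X$ and two in $Y$ such that no descendant of $j$ is loaded on by members of both pairs.* The corresponding block is a product of two matrices of the type in 2(a), so $\sigma_2\ge\gamma^2$. This case always applies when $j$ is a leaf.

*Case 3: all remaining configurations.* Each child of $j$ has at least three variables. By symmetry, we may assume that some child $s$ contains two members of $X$. As Case 2 fails, $|Y\setminus v_s|\le1$. Any other child $s'$ then contains two members of $X$, so $|Y\setminus v_{s'}|\le1$ too. Hence $Y=\{y,y'\}$ with $y\in v_s$ and $y'\in v_{s'}$.

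Choose two variables in $v_s\setminus\{y\}$ that share no descendant of $s$ with $y$. Any two will do if $s$ is a leaf. Otherwise, take them from a child of $s$ that does not contain $y$. Choose two variables in $v_{s'}\setminus\{y'\}$ in the same way, and let $E\subset X$ consist of all four. With $F=\{k,j,s,s'\}$,
$$(M_k)_{[E,Y]}=\Lambda_{[E,F]}\Lambda_{[Y,F]}^\top .$$
The first factor has $\sigma_{\min}\ge\gamma$ by 2(c). The second contains $\mathrm{diag}(\lambda_{ys},\lambda_{y's'})$. Thus $\sigma_2\ge\gamma^2$. ∎

**Lemma 3.** *Let $A$ and $B$ be $J\times r$ matrices with entries in $[-1,1]$ and $\sigma_{\min}\ge\gamma$. Put $\Delta=BB^\top-AA^\top$. Then $\|B-AR\|\le2J\gamma^{-2}\|\Delta\|$ for some orthogonal $R$.*

*Proof.* Let $A^+$ be the pseudoinverse and $R_0=A^+B$. Then $B-AR_0=(I-AA^+)\Delta B^{+\top}$ has norm at most $\|\Delta\|/\gamma$. Also, $R_0R_0^\top-I=A^+\Delta A^{+\top}$ has norm at most $\|\Delta\|/\gamma^2$. An orthogonal polar factor $R$ of $R_0$ therefore satisfies $\|R_0-R\|\le\|\Delta\|/\gamma^2$. The result follows from $\|A\|\le J$. ∎

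**Lemma 4.** *Let $(\Lambda,\Psi)$ and $(\Lambda',\Psi')$ belong to $\mathcal M$, and put $\delta=\|\Sigma-\Sigma'\|$. If $\delta\le(\gamma/J)^C\rho^{-t}$, then the first $t+1$ layers of the two models coincide. If this holds with $t=T$, then also $\mathrm{dist}(\Lambda,\Lambda')\le(J/\gamma)^C\rho^T\delta$.*

*Proof.* Write $x\lesssim y$ for $x\le(J/\gamma)^Cy$.

*Step 1: one rotation for all layers.* We use the argument of Anderson and Rubin (1956). Fix a variable $q$, and take $E_1,E_2$ from 2(d) at the root of the first model. Then $\sigma_{\min}(\Sigma_{[E_1,E_2]})\ge\gamma^2$, and so $\sigma_{\min}(\Sigma'_{[E_1,E_2]})\ge\gamma^2/2$. The second model thus has at least as many factors as the first. By symmetry, the numbers are equal. The identity
$$(\Lambda\Lambda^\top)_{qq}=\Sigma_{[\{q\},E_2]}\,\Sigma_{[E_1,E_2]}^{-1}\,\Sigma_{[E_1,\{q\}]}$$
therefore holds in both models, with the same $E_1,E_2$. Off the diagonal, $\Lambda\Lambda^\top$ agrees with $\Sigma$. It follows that $\|\Lambda\Lambda^\top-\Lambda'\Lambda'^\top\|\lesssim\delta$. Lemma 3 gives an orthogonal $R$ with
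$$\Lambda'=\Lambda R+Z,\qquad\eta:=\|Z\|\lesssim\delta.\tag{C.1}$$

*Step 2: growth along a path.* Suppose that the first $s$ layers coincide, and let $j$ be a factor in layer $s$. Let $k_1,\ldots,k_s=j$ be the path from the root. Fix $m\in F'_j$, where primes refer to the second model.

For $u<s$, choose a child $c\neq k_{u+1}$ of $k_u$. Column $m$ of $\Lambda'$ vanishes on $v_c$. By (C.1),
$$0=\sum_{i\le u}R_{k_im}\Lambda_{[v_c,\{k_i\}]}+\Lambda_{[v_c,F_c]}R_{[F_c,\{m\}]}+Z_{[v_c,\{m\}]}.$$
Apply Condition 3 to the pair $(k_u,c)$, and bound the norms of the earlier columns by $|v_c|^{1/2}$. This gives
$$\varepsilon|R_{k_um}|\le\eta+\sum_{i<u}|R_{k_im}| .$$
The quantity $\eta+\sum_{i\le u}|R_{k_im}|$ thus grows by a factor of at most $\rho$ when $u$ increases by one. Hence
$$\sum_{i<s}|R_{k_im}|\le\rho^s\eta.\tag{C.2}$$

By (C.1) and (C.2), the matrix $\Lambda'_{[v_j,F'_j]}$ is within $2J\rho^s\eta$ of $\Lambda_{[v_j,F_j]}R_{[F_j,F_j']}$. Both matrices have norm at most $J$, and a submatrix of $R$ is a contraction. Therefore $M_j'\preceq M_j+4J^2\rho^s\eta I$. Exchanging the two models and replacing $R$ by $R^\top$ gives the reverse inequality. Thus
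$$\|M_j-M_j'\|\le4J^2\rho^s\eta\lesssim\rho^s\delta,\tag{C.3}$$
with a constant that does not depend on $s$.

*Step 3: the next layer.* For $s\le t$, the hypothesis makes (C.3) smaller than $\gamma^3/2$. Suppose that $j$ is a leaf in exactly one model, say the second. Then $M_j'$ has rank one. Taking $U$ to be two variables of a child of $j$ in the first model contradicts Lemma 2.

Suppose that $j$ has children in both models. For the set $U$ of a child in the second model, $(M_j')_{[U,v_j\setminus U]}$ has rank one. By Lemma 2, $U$ splits no child in the first model. The same holds with the models exchanged, so the two partitions agree. Induction on $s$ proves the first assertion.

*Step 4: the loadings.* After padding with zeros, $\boldsymbol\lambda_j\boldsymbol\lambda_j^\top=M_j-\sum_cM_c$, where the sum runs over the children of $j$. When $t=T$, (C.3) gives $\|\boldsymbol\lambda_j\boldsymbol\lambda_j^\top-\boldsymbol\lambda_j'\boldsymbol\lambda_j'^\top\|\lesssim\rho^T\delta$ for every $j$. Lemma 3 with $r=1$ proves the second assertion. ∎

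To prove Theorem 2, recall that, with probability at least $1-2e^{-x}$,
$$\|S-\Sigma\|\le C\|\Sigma\|\big\{\sqrt{(J+x)/N}+(J+x)/N\big\}\tag{C.4}$$
(Wainwright, 2019, Chapter 6). Here $\|\Sigma\|\le J^2+\kappa_2$. By definition, the fitted covariance matrix is within $2\|S-\Sigma\|$ of $\Sigma$. Take $x=\log(2/\alpha)$ and apply Lemma 4. ∎

## D Proof of Theorem 3

We find a covariance matrix $\Sigma^\varphi$, very close to the true one, near which the method always returns a structure other than III.

**Step 1: the nearby covariance matrix.** Put $\varphi=J^{C_2}\sqrt{a/N}$. The constant $C_2$ is chosen in Step 3, and $C_1$ is chosen last. The generic constants below depend on neither. The upper bound on $a$ makes $\varphi$ smaller than any prescribed power of $1/J$. Define
$$\Lambda^\varphi=\Lambda^{\rm III}\langle O_{u_3,\varphi}\rangle,\qquad\Sigma^\varphi=\Lambda^\varphi\Lambda^{\varphi\top}+\kappa_1I .$$
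The vector $\Lambda^{\rm III}w$ vanishes on $U_1$. Hence $\Lambda^\varphi$ respects every zero of structure III except that column $u_3$ is now nonzero on $U_2$. In this section, $v_t$ and $F_t$ refer to structure III, while $M_t$ is computed from $\Lambda^\varphi$.

We record two properties. First, for $t\le n$, let $E_1,E_2$ be the parts of two replicates that lie in $v_{t+1}$. Since $\|\Lambda^\varphi-\Lambda^{\rm III}\|\le J\varphi$, (A.3) gives
$$\sigma_{\min}(A_i)\ge1/(CJ),\qquad A_i:=\Lambda^\varphi_{[E_i,\{t\}\cup F_{t+1}]},\quad i=1,2.\tag{D.1}$$

Second, in terms of the columns of $\Lambda=\Lambda^{\rm III}$,
$$(M_{n+1})_{[U_2,U_3]}=\big(\boldsymbol\lambda_{n+1},\ \Lambda w\big)_{U_2}\begin{pmatrix}1&0\\0&\sin\varphi\end{pmatrix}\big(\boldsymbol\lambda_{n+1},\ \boldsymbol\lambda_{u_3}\cos\varphi+\Lambda w\sin\varphi\big)_{U_3}^\top .$$
The first factor has $\sigma_{\min}\ge1$ by (A.2). Before the perturbation in Section A, the vectors $\boldsymbol\lambda_{n+1}$, $\boldsymbol\lambda_{u_3}$ and $\Lambda w$ were mutually orthogonal on $U_3$, with norm $\theta\sqrt{12}$. The last factor therefore also has $\sigma_{\min}\ge1$. Thus
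$$\sigma_2\big((M_{n+1})_{[U_2,U_3]}\big)\ge\varphi/2.\tag{D.2}$$

By (C.4), the event
$$\mathcal E=\{\|S-\Sigma^\varphi\|\le\delta_1\},\qquad\delta_1=J^C/\sqrt N,$$
has probability at least $1/2$ under $\Sigma^\varphi$. We show that the method does not return structure III on $\mathcal E$.

On $\mathcal E$, every principal submatrix $B$ of $S$ has eigenvalues in $[\kappa_1/2,CJ^2]$. We have $l(A;B)=N\sum_i(\log x_i+x_i^{-1}-1)$, where the $x_i$ are the eigenvalues of $B^{-1/2}AB^{-1/2}$. Hence
$$NJ^{-C}\min\{1,\|A-B\|^2\}\le l(A;B)\le NJ^C\|A-B\|^2,\tag{D.3}$$
where the upper bound requires $\|A-B\|\le\kappa_1/4$.

**Step 2: the first $n$ factors.** We may assume that the method selects the correct children of factors $1,\ldots,n$, since otherwise it has already erred. Let $\tilde\Sigma_{t,0}$ be its plug-in matrix at factor $t$. We claim that, for a suitable constant $C'$ and all $t\le n+1$,
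$$\|S_{[v_t,v_t]}-\tilde\Sigma_{t,0}-M_t-\kappa_1I\|\le\delta_t,\qquad\text{where}\quad\delta_{t+1}=J^{C'}\delta_t/\alpha_t.\tag{D.4}$$
Here $\alpha_t$ is as in Section A. It is at least $\varepsilon$ for $g$ values of $t$, and exceeds $1/2$ for the others. Thus $N\delta_t^2\le J^{CT}\rho^{2g}$. By the assumptions on $a$, for large $C_1$,
$$N\delta_t^2\le J^{-C_1/2}a,\qquad\delta_t^2\le J^{-C_1}\qquad(t\le n+1).\tag{D.5}$$

The claim holds for $t=1$. Suppose that it holds at some $t\le n$, and write $d^*=|F_{t+1}|$. Consider the correct partition $(G_t,v_{t+1})$, with any positive rank for $G_t$ and rank $d$ for $v_{t+1}$.

- If $d\ge d^*$, then $\tilde\Sigma_{t,0}+M_t+\kappa_1I$ is a feasible fit. By (D.3) and (D.5), $\mathcal L\le NJ^C\delta_t^2<a$.
- If $d<d^*$, then the $E_1\times E_2$ block of any fit, after subtracting $\tilde\Sigma_{t,0}$, has rank at most $d^*$. The same block of $M_t$ is $A_1A_2^\top$, which has $\sigma_{d^*+1}\ge J^{-C}$ by (D.1). Hence $\mathcal L\ge NJ^{-C}>(J^2+1)a$.

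The penalty is at most $J^2a$, and it increases by at least $a$ with each unit of rank. The method therefore selects $d=d^*$. By (D.3), its final fit satisfies
$$\big\|\tilde{\boldsymbol\lambda}\tilde{\boldsymbol\lambda}^\top+\mathrm{diag}(\Gamma_1\Gamma_1^\top,\Gamma_2\Gamma_2^\top)+\tilde\Psi-M_t-\kappa_1I\big\|\le J^C\delta_t,\tag{D.6}$$
where $\Gamma_2$ belongs to $v_{t+1}$ and has $d^*$ columns.

Let $x$ and $\tilde x$ be the restrictions to $v_{t+1}$ of column $t$ of $\Lambda^\varphi$ and of $\tilde{\boldsymbol\lambda}$. By (A.2), $\|x\|\ge1/2$. Taking traces in (D.6) gives $\|\tilde x\|\le J^C$.

For $q\in G_t$, row $q$ of (D.6) gives $\|\tilde\lambda_q\tilde x-\lambda_{qt}x\|\le J^C\delta_t$, where $|\lambda_{qt}|\ge\alpha_t/2$. If $\tilde x\ne0$, the sine of the angle between $x$ and $\tilde x$ is thus at most $J^C\delta_t/\alpha_t$. In all cases, the orthogonal projection $\mu x$ of $\tilde x$ onto the span of $x$ satisfies
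$$\|\tilde x\tilde x^\top-\mu^2xx^\top\|\le J^C\delta_t/\alpha_t,\qquad|\mu|\le J^C .$$

The $E_1\times E_2$ block of (D.6) now shows that $A_1\,\mathrm{diag}(1-\mu^2,1,\ldots,1)A_2^\top$ is within $J^C\delta_t/\alpha_t$ of a matrix of rank at most $d^*$. By (D.1),
$$\min\{1,|1-\mu^2|\}\le J^C\delta_t/\alpha_t .$$
Since $|\mu|\le J^C$, a bound of the same form holds for $|1-\mu^2|$. Therefore $\|\tilde x\tilde x^\top-xx^\top\|\le J^C\delta_t/\alpha_t$.

On $v_{t+1}$, we have $M_t=xx^\top+M_{t+1}$ and $\tilde\Sigma_{t+1,0}=\tilde\Sigma_{t,0}+\tilde x\tilde x^\top$. This proves (D.4) at $t+1$, with $C'$ independent of $t$.

**Step 3: factor $n+1$.** Under the correct partition $(U_1,U_2,U_3)$, with any ranks, the $U_2\times U_3$ block of the fit minus $\tilde\Sigma_{n+1,0}$ has rank at most one. By (D.2)–(D.5),
$$\mathrm{IC}\ge NJ^{-C}(\varphi/2-\delta_{n+1})^2\ge J^{-C}(J^{C_2}/2-1)^2a>(J^2+1)a,$$
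provided that $C_2$ is large.

On the other hand, the partition $(U_1,U_2\cup U_3)$ with ranks $(1,2)$ represents $M_{n+1}+\kappa_1I$ exactly. The two-set partition chosen by the method therefore has $\mathcal L<a$ at ranks $(\bar d,\bar d)$. Lowering each rank to $\min(|\pi_s|,\bar d)$ leaves the set of fitted matrices unchanged, and the subsequent search never increases IC. The two-child candidate thus ends with $\mathrm{IC}<(J^2+1)a$. The correct partition is not selected.

**Step 4: change of measure.** Let $\mathbb P_\varphi$ and $\mathbb P_0$ be the laws of the sample under $\Sigma^\varphi$ and under the true model. By Lemma 1,
$$\mathrm{KL}(\mathbb P_\varphi\|\mathbb P_0)\le CN\varphi^2\rho^{-2g}=CJ^{2C_2}\rho^{-2g}a .$$
The data-processing inequality gives
$$\mathrm{KL}(\mathbb P_\varphi\|\mathbb P_0)\ge\mathbb P_\varphi(\mathcal E)\log\{1/\mathbb P_0(\mathcal E)\}-\log2 .$$
Since $\mathbb P_\varphi(\mathcal E)\ge1/2$, we obtain $\mathbb P_0(\mathcal E)\ge\frac14\exp(-J^{C_1}\rho^{-2g}a)$ for large $C_1$. The method errs on $\mathcal E$, which proves the theorem. ∎
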